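# Bridge estimation with refitted moving average errors: convergence and a geometric mean law in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

The bridge algorithm of Lee, Park & Yoon (2014) alternates between fitting an error model and solving a penalized regression in which the moving average (MA) residuals are frozen. We ask what this iteration does when the number of relevant predictors is a fraction $\kappa$ of the sample size. We assume serially independent Gaussian covariates, nonzero coefficients bounded away from zero, a small penalty, serially correlated mixing errors, and pure MA fits of growing order chosen by BIC. The sample size tends to infinity before the number of iterations. We prove that every iteration lowers the limiting model error, which converges geometrically to the solution $v$ of
$$\exp\Big[\frac1{2\pi}\int_{-\pi}^{\pi}\log\{1+f(\omega)/v\}\,d\omega\Big]=1/\kappa,$$
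where $f$ is the error spectrum. The fitted error model is inconsistent, yet no other choice of MA coefficients in the algorithm does better. With the true coefficient $b$ of an MA(1) error, the algorithm diverges when $b^2(1+3\kappa)>1$.

**Key words:** bridge regression; mixing processes; moving average models; proportional asymptotics; pseudo-linear regression; spectral factorization.

## 1. Introduction

Penalized regression with serially correlated errors is often computed by alternating between the regression and the error model. Wang, Li & Tsai (2007) do this for the LASSO with autoregressive errors. Lee, Park & Yoon (2014) allow MA terms and use the bridge penalty of Frank & Friedman (1993). To keep each regression step quadratic, they hold the lagged MA residuals at their previous values. Their theorems concern the ordinary bridge estimator, and the iteration itself is studied by simulation.

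Freezing residuals is the idea behind pseudo-linear regression, whose convergence is known to be delicate even in fixed dimension. Ljung (1977) and Solo (1979) obtain convergence of recursive versions under a positive real condition on the MA polynomial. Stoica, Söderström, Ahlén & Solbrand (1985) study off-line versions, and Hannan & McDougall (1988) show that the iteration of Spliid (1983) need not converge. With many predictors there is a second difficulty. The residuals no longer have the spectrum of the errors, so the error model fitted to them is wrong.

We show that the second difficulty cures the first. When the number of relevant predictors is proportional to the sample size, the bias of the fitted MA model makes the iteration converge, with no positive real condition. The same bias gives the smallest model error that any choice of MA coefficients can achieve in this algorithm. Supplying the true coefficients is strictly worse in the limit and can cause exponential divergence. These statements concern the algorithm without autoregressive terms, under conditions (A1)–(A4) below. The errors themselves need not follow an MA model.

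Exact high dimensional risks are known for ridge regression with dependent observations (Atanasov, Zavatone-Veth & Pehlevan 2024; Lahiry & Tieplova 2026), but those estimators do not fit an error model. The closest methods to ours come from orthogonal approximate message passing (Ma & Ping 2017; Rangan, Schniter & Fletcher 2019), since a one-step predictor is a divergence-free denoiser in their sense. Takeuchi (2022) proves convergence of the Bayes-optimal version, which uses a known prior and has a scalar state evolution. The bridge iteration learns its filter from the data and lacks the rescaling that makes the state evolution scalar, so it needs a different convergence argument. To our knowledge, neither its convergence nor its limiting risk in this regime has been established before.

Section 2 describes the algorithm and states the main results. Section 3 treats known error parameters and gives a numerical illustration. The proofs are in the Appendix.

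## 2. Bridge estimators with a refitted error model

Consider the model
$$Y_t=\boldsymbol x_t^\top\boldsymbol\beta_0+e_t,\qquad t=1,\dots,T,$$
or $\boldsymbol Y=X\boldsymbol\beta_0+\boldsymbol e$, with $p$ predictors. The first $k$ coefficients form $\boldsymbol\beta_{10}$, and the rest are zero. Let $X_1$ consist of the first $k$ columns of $X$. With $\Sigma=E(\boldsymbol x_t\boldsymbol x_t^\top)$, the model error is
$$\mathrm{ME}(\boldsymbol\beta)=(\boldsymbol\beta-\boldsymbol\beta_0)^\top\Sigma(\boldsymbol\beta-\boldsymbol\beta_0).$$

Let $S$ be the $T\times T$ lag matrix, so that $(S\boldsymbol y)_t=y_{t-1}$ and $(S\boldsymbol y)_1=0$. Let $\Theta_T$ be the set of polynomials $B(z)=1-\sum_jb_jz^j$ of degree at most $Q_T$ that have no zeros in $|z|\le1$ and satisfy
$$1-1/B(z)=\sum_{j\ge1}a_jz^j,\qquad \sum_jj|a_j|\le R_T.$$
Without autoregressive terms, the algorithm in Section 3.2 of Lee, Park & Yoon (2014) is as follows.

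**(Step 1)** Compute $\tilde{\boldsymbol e}^{(l)}=\boldsymbol Y-X\hat{\boldsymbol\beta}^{(l)}$.

**(Step 2)** Choose $\hat B_l\in\Theta_T$ to minimize
$$\log\{T^{-1}\|B(S)^{-1}\tilde{\boldsymbol e}^{(l)}\|^2\}+\deg(B)\log(T)/T .$$
Write $\hat b_j$ for its coefficients, and put $\tilde{\boldsymbol\epsilon}=\hat B_l(S)^{-1}\tilde{\boldsymbol e}^{(l)}$.

**(Step 3)** Let $\hat{\boldsymbol\beta}^{(l+1)}$ minimize
$$\sum_t\Big(Y_t-\boldsymbol x_t^\top\boldsymbol\beta+\sum_j\hat b_j\tilde\epsilon_{t-j}\Big)^2+\frac{\lambda\gamma}2\sum_j|\hat\beta_j^{(l)}|^{\gamma-2}\beta_j^2 .$$

Following Fan & Li (2001), a coefficient is set to zero permanently whenever its absolute value is below a fixed $\tau>0$. The initial value $\hat{\boldsymbol\beta}^{(0)}$ is the ordinary bridge estimate. It is obtained from least squares by this deletion, followed by one or more applications of Step 3 with $\hat B=1$.

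Write $\gamma_e(j)=E(e_0e_j)$ and $f(\omega)=\sum_j\gamma_e(j)e^{ij\omega}$. The symbol $\int$ denotes the average over $[-\pi,\pi]$, and $\mathrm{GM}(g)=\exp\int\log g$. We use the following conditions.

**(A1)** The sequence $\{e_t\}$ is strictly stationary with mean zero and variance $\sigma_e^2$. It is strong mixing with $\sum_m\alpha_e(m)<\infty$, and $E|e_t|^{2+\delta}<\infty$ for some $\delta>0$. Also $\sum_j|\gamma_e(j)|<\infty$, and $f$ is not constant.

**(A2)** The $\boldsymbol x_t$ are independent $N(\boldsymbol0,\Sigma)$ vectors, independent of $\{e_t\}$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**(A3)** $k=\lfloor\kappa T\rfloor$ with $0<\kappa<1$, $\limsup p/T<1$, and $|\beta_{0j}|\ge3\tau$ for $j\le k$.

**(A4)** $0<\gamma\le1$ and $0\le\lambda\le T^{1/2-\varepsilon}$ for some $\varepsilon>0$. Both may depend on the data. Also $Q_T\to\infty$, $R_T\to\infty$ and $R_T=T^{o(1)}$.

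**Remark 2.1.** Apart from excluding white noise, (A1) is implied by the error conditions of Lee, Park & Yoon (2014). The spectrum may have zeros. Conditions (A3) and (A4) make variable selection easy, so that the results isolate the effect of the error model. They allow $p=k$ and $\lambda=0$.

A strong mixing sequence has a trivial tail $\sigma$-field, so its innovation variance $\sigma^2=\mathrm{GM}(f)$ is positive. The function $v\mapsto\mathrm{GM}(1+f/v)$ decreases continuously from infinity to one. Hence there is a unique $v>0$ with
$$\mathrm{GM}(1+f/v)=1/\kappa. \tag{1}$$
Put $\rho=1-\kappa\sigma^2/v=1-\mathrm{GM}\{f/(f+v)\}$, which lies in $(0,1)$.

**Theorem 1.** (Convergence) Suppose that (A1)–(A4) hold.

(i) For each fixed $l$, $\hat{\boldsymbol\beta}^{(l)}$ has the same support as $\boldsymbol\beta_0$ with probability tending to one. Moreover $\mathrm{ME}(\hat{\boldsymbol\beta}^{(l)})\to v_l$ in probability, where $v_l$ depends only on $f$ and $\kappa$.

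(ii) For every $l\ge0$,
$$0<v_{l+1}-v\le\rho\,(v_l-v).$$
The ordinary and one-step bridge estimators have
$$v_0=\frac{\kappa\sigma_e^2}{1-\kappa},\qquad v_1=v_0-\kappa(1+\kappa)\{\sigma_e^2+v_0-\mathrm{GM}(f+v_0)\}.$$

(iii) Stop the algorithm when $\|\hat{\boldsymbol\beta}^{(l+1)}-\hat{\boldsymbol\beta}^{(l)}\|<\eta_0$, for a fixed $\eta_0>0$. There is a constant $L$ such that it stops within $L$ steps with probability tending to one. Its output satisfies
$$v-o_P(1)\le\mathrm{ME}\le v+K\eta_0^2+o_P(1),$$
where $K$ does not depend on $\eta_0$.

**Remark 2.2.** The ordinary bridge value $v_0$ solves (1) with the geometric mean replaced by the arithmetic mean. When $f>0$, the limiting risk of generalized least squares (GLS), with known support and error covariance, solves $\int v/(f+v)=\kappa$. This is the equation of Marchenko & Pastur (1967), and it is (1) with the harmonic mean. The three classical means of $1+f/v$ therefore correspond to ignoring the correlation, freezing the residuals, and full weighting.

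By (1), there is a unique power series $C$, with $C(0)=1$ and no zeros in $|z|\le1$, such that $|C|^2=\kappa(f+v)/v$ on the unit circle. Put
$$B_*=(C-\kappa)/(1-\kappa).$$

**Theorem 2.** (Fitted model and optimality) Suppose that (A1)–(A4) hold.

(i) As $T\to\infty$, each coefficient of $\hat B_l$ converges in probability to that of a series $B_l$. As $l\to\infty$, $B_l\to B_*$ coefficientwise. On the unit circle,
$$f=\frac{(1-\kappa)v}{\kappa}\big(|B_*|^2-\kappa|B_*-1|^2\big). \tag{2}$$

(ii) Replace Step 2 by any rule for choosing $\hat B_l\in\Theta_T$. The rule may use the data and the true error distribution. Then $\mathrm{ME}(\hat{\boldsymbol\beta}^{(l)})\ge v-o_P(1)$ for each fixed $l$.

**Remark 2.3.** A consistent fit would make $f$ proportional to $|B_*|^2$. The extra term in (2) forces $\sqrt\kappa\,|1-1/B_*|\le1$ on the circle, whatever the errors. In the limiting recursion of the Appendix, an iteration multiplies a perturbation first by $\sqrt\kappa$ in norm and then by the filter $1-1/B$. The bias thus keeps the gain at or below one.

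**Remark 2.4.** We do not prove convergence as $l\to\infty$ for fixed $T$. Nor do we treat fitted autoregressive terms or serially dependent covariates.

## 3. The algorithm with known error parameters

### 3.1. A sharp threshold for divergence

Suppose that $f=\sigma^2|B_0|^2$, where $B_0$ has degree $Q\ge1$, $B_0(0)=1$, and $B_0$ has no zeros in $|z|\le1$. Put $\pi=1-1/B_0$ and, for complex $w$, define
$$q(w)=\kappa(1-\kappa)\int\Big|\frac{w\pi}{1-\kappa w\pi}\Big|^2,\qquad t_0=\inf\{|w|:q(w)\ge1\}.$$

**Theorem 3.** (Known parameters) Suppose that (A1)–(A4) hold, and use $\hat B_l=B_0$ at every step. For each $l$, $\mathrm{ME}(\hat{\boldsymbol\beta}^{(l)})$ converges in probability to a constant $\bar v_l$.

(i) If $t_0>1$, then $\bar v_l$ converges to a limit strictly greater than $v$.

(ii) If $t_0<1$, then $\limsup_l\bar v_l^{1/l}=t_0^{-2}>1$.

(iii) If $B_0(z)=1-bz$, then $t_0$ is the positive root of $b^2(1+2\kappa t+\kappa t^2)=1$. Thus (ii) applies when $b^2(1+3\kappa)>1$. When $b^2(1+3\kappa)<1$, the limit in (i) is
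$$\frac{\kappa\sigma^2}{1-\kappa}\Big\{1+\frac{\kappa b^2}{1-(1-\kappa)b^2}\Big\}.$$

### 3.2. Numerical illustration

For MA(1) errors, matching coefficients in $|C|^2=\kappa(f+v)/v$ gives $B_*(z)=1-b_*z$, with
$$v=\frac{\kappa\sigma^2}{2(1-\kappa)}\Big\{1+b^2+\sqrt{(1-b^2)^2+4\kappa b^2}\Big\},\qquad b_*=\frac{\kappa\sigma^2b}{(1-\kappa)v}.$$
Table 1 evaluates the formulas; it is not a simulation. In these examples the first iteration gives most of the available gain, which agrees with the preference of Lee, Park & Yoon (2014) for the one-step estimator.

TABLE 1. *Limiting model errors for MA(1) errors with $\sigma^2=1$.*

| $\kappa$ | $b$ | $b_*$ | ordinary | one-step | full | GLS | true $b$ supplied |
|---|---|---|---|---|---|---|---|
| 0.5 | 0.4 | 0.368 | 1.160 | 1.107 | 1.086 | 1.007 | 1.087 |
| 0.5 | 0.8 | 0.566 | 1.640 | 1.484 | 1.414 | 1.132 | diverges, $t_0^{-2}=4.77$ |
| 0.2 | 0.9 | 0.683 | 0.453 | 0.345 | 0.330 | 0.160 | diverges, $t_0^{-2}=4.45$ |

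## 4. Appendix

We first study a deterministic recursion in a Hilbert space, and then show that the algorithm follows it. Throughout, $K$ is a generic constant and
$$s=\{\kappa(1-\kappa)\}^{1/2},\qquad c=\frac{s}{1-\kappa},\qquad\theta=\frac f{f+v}=1-\frac{\kappa}{|C|^2}.$$

Let $\mathcal W$ be the real power series with absolutely summable coefficients, and let $\mathcal W_0$ be those that vanish at zero. We use two classical facts.

- By the Kolmogorov–Szegő formula, a stationary sequence with spectral density $g$ has one-step linear prediction error $\mathrm{GM}(g)$.
- By the Wiener–Lévy theorem, a positive even $g$ with absolutely summable Fourier coefficients equals $\mathrm{GM}(g)|B|^2$, where $B(0)=1$ and $B,1/B\in\mathcal W$. The best predictor is then the filter $1-1/B$.

In particular $C,1/C\in\mathcal W$.

### The limiting recursion

The following is a Fock space construction of the kind used in free probability (Voiculescu, Dykema & Nica 1992). Let $\mathcal H_0$ be the closed linear span of $\{e_t\}$, let $\xi=e_0$, and let $U$ be the backshift. Put $\mathcal H_{n+1}=\ell^2(\mathbb Z;\mathcal H_n)$, on which $U$ shifts the coordinate. Let $J:\mathcal H_n\to\mathcal H_{n+1}$ place its argument at coordinate zero. On $\mathcal H=\bigoplus_n\mathcal H_n$, the operator $U$ is unitary and
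$$\langle U^iJx,U^jJy\rangle=\delta_{ij}\langle x,y\rangle,\qquad U^jJ\mathcal H\perp\mathcal H_0. \tag{3}$$
Thus $Jx$ generates a white noise of variance $\|x\|^2$. We write $\varphi x$ for $\varphi(U)x$, and $f_x$ for the spectral density of $\{U^jx\}$.

Let $\mathcal K$ be the closed span of $\mathcal H_0$ and the spaces $U^jJ\mathcal H$, $j\ge1$. It is orthogonal to $J\mathcal H$, and $U$ maps $\mathcal K+J\mathcal H$ into $\mathcal K$. The operator $M=\kappa+sJ$ therefore satisfies $\|Mx\|^2=\kappa\|x\|^2$ for $x\in\mathcal K$.

Given filters $\pi_l\in\mathcal W_0$, define
$$h_0=\xi,\qquad r_l=\xi-Mh_l,\qquad h_{l+1}=\xi-\pi_lr_l. \tag{4}$$
Each $h_l$ lies in $\mathcal K$ and in $\mathcal H_0\oplus\dots\oplus\mathcal H_l$.

**Lemma 1.** *There is $h_*\in\mathcal K$ such that $u_*=h_*-Mh_*$ generates a white noise and $\xi-Mh_*=B_*u_*$. For every choice of filters, $\Delta_l=h_*-h_l$ is nonzero and*
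$$c^2\|h_l\|^2=v+c^2\|\Delta_l\|^2,\qquad\langle\varphi r_l,u_*\rangle=0\quad(\varphi\in\mathcal W_0). \tag{5}$$

**Proof:** Consider the equation
$$h_*=C^{-1}\xi+c(1-C^{-1})Jh_*.$$
By (3), the operator $c(1-C^{-1})J$ multiplies squared norms by
$$c^2\Big(\int|C|^{-2}-1\Big)=1-\frac{\int\theta}{1-\kappa}<1.$$
Hence there is a unique solution, and it lies in $\mathcal K$. Since $C\ne1$, it has a nonzero component in every $\mathcal H_n$, so $\Delta_l\ne0$. The two terms on the right of the equation are orthogonal, and $\|C^{-1}\xi\|^2=(v/\kappa)\int\theta$. It follows that $c^2\|h_*\|^2=v$.

Put $y=\xi-cJh_*$. Then $f_y=f+v$ and $\xi-h_*=(1-C^{-1})y$. Therefore
$$u_*=(1-\kappa)(h_*-cJh_*)=(1-\kappa)C^{-1}y$$
is white, and $\xi-h_*=(B_*-1)u_*$. This gives $\xi-Mh_*=B_*u_*$.

Now let
$$\mathcal N=\{x\in\mathcal K:\langle U^jx,u_*\rangle=0\text{ for all }j\ge0\}.$$
This space is closed, is mapped into itself by $U$, and contains $Uu_*$. If $x\in\mathcal N$, then $(1-\kappa)\langle x,h_*\rangle=\langle x,u_*\rangle=0$. By (3), $Jx$ is then orthogonal to every shift of $y$, and hence to every shift of $u_*$. Thus $UMx\in\mathcal N$.

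We have $\Delta_0=(1-B_*)u_*\in\mathcal N$. If $\Delta_l\in\mathcal N$, then
$$r_l=B_*u_*+M\Delta_l$$
shows that $\varphi r_l\in\mathcal N$ for all $\varphi\in\mathcal W_0$. In particular $\Delta_{l+1}=\Delta_0+\pi_lr_l\in\mathcal N$. Since $\mathcal N\perp h_*$, (5) follows. $\square$

The next lemma is the main step. It is a passivity argument in the spirit of Solo (1979), in which the multiplier $1/C$ removes the need for a positive real condition.

**Lemma 2.** *If $\pi_l$ is the best predictor of $r_l$, then $\|\Delta_{l+1}\|^2\le\rho\|\Delta_l\|^2$.*

**Proof:** Let $u_l=(1-\pi_l)r_l=h_{l+1}-Mh_l$, and put
$$d=u_l-u_*=M\Delta_l-\Delta_{l+1},\qquad x=r_l-B_*u_l=M\Delta_l-B_*d.$$
We have $C^{-1}x=\varphi r_l$ with $\varphi=C^{-1}\{1-B_*(1-\pi_l)\}\in\mathcal W_0$. This element is orthogonal to $u_l$ because $\pi_l$ is the best predictor, and to $u_*$ by (5). Hence $C^{-1}x\perp d$.

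Put $g=M\Delta_l-\kappa\Delta_{l+1}$. Since $C=\kappa+(1-\kappa)B_*$,
$$g=(1-\kappa)M\Delta_l+\kappa d=(1-\kappa)x+Cd.$$
The orthogonality just proved gives $\|C^{-1}g\|\ge\|d\|$. Expanding the squares and using $\|M\Delta_l\|^2=\kappa\|\Delta_l\|^2$, we obtain
$$s^2\big(\|\Delta_l\|^2-\|\Delta_{l+1}\|^2\big)=\|g\|^2-\kappa\|d\|^2\ge\|g\|^2-\kappa\|C^{-1}g\|^2=\int\theta f_g.$$
By Jensen's inequality, the last integral is at least $\mathrm{GM}(\theta)\,\mathrm{GM}(f_g)$.

Finally, $g-sJ\Delta_l$ and all $U^jg$, $j\ge1$, lie in $\mathcal K$, which is orthogonal to $J\Delta_l$. The prediction error $\mathrm{GM}(f_g)$ is therefore at least $s^2\|\Delta_l\|^2$. Since $\mathrm{GM}(\theta)=1-\rho$, the lemma follows. $\square$

**Lemma 3.** *The best predictor $\pi_l=1-1/B_l$ can be used at every step of (4), with $B_l,1/B_l\in\mathcal W$. The component $h_l^\circ$ of $h_l$ in $\mathcal H_l$ is then nonzero.*

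**Proof:** We use induction, starting from $h_0^\circ=\xi$. The element $r_l$ is a finite sum of $\mathcal W$-filters applied to $\xi,Jh_0,\dots,Jh_l$. Hence $f_{r_l}$ has absolutely summable Fourier coefficients. The component of $r_l$ in $\mathcal H_{l+1}$ is $-sJh_l^\circ$, so
$$f_{r_l}\ge s^2\|h_l^\circ\|^2>0. \tag{6}$$
Thus $B_l$ exists. If $\pi_l=0$, then $\Delta_{l+1}=\Delta_0\ne0$, contrary to Lemma 2. Hence $h_{l+1}^\circ=s\pi_lJh_l^\circ\ne0$. $\square$

### Reduction to the limiting recursion

Let $P$ be the projection onto the column space of $X_1$. It is uniformly distributed among projections of rank $k$, and is independent of $\boldsymbol e$. Put $V=(P-\kappa I)/s$.

An *index of depth $n$* is a tuple $i=(i_0,\dots,i_n)$ of nonnegative integers with $i_1,\dots,i_{n-1}\ge1$. Define
$$\boldsymbol w_i=S^{i_0}VS^{i_1}\cdots VS^{i_n}\boldsymbol e,\qquad w_i=U^{i_0}JU^{i_1}\cdots JU^{i_n}\xi.$$
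Let $\varepsilon'=\min(\delta,1)/32$ and $N=\lfloor T^{\varepsilon'}\rfloor$. An event is called *overwhelming* if, conditionally on $\boldsymbol e$, its complement has probability $O(T^{-A})$ for every $A$, uniformly in the indices concerned.

**Lemma 4.** *Uniformly over indices of bounded depth with entries at most $N$,*
$$T^{-1}\boldsymbol w_i^\top\boldsymbol w_j=\langle w_i,w_j\rangle+O_P(T^{-\varepsilon'}).$$

**Proof:** First consider depth zero. For $a,b\le N$, truncate $e_{t-a}e_{t-b}$ at level $T^{1/4}$. The discarded part has mean absolute value $O(T^{-\delta/8})$. By the covariance inequality for bounded mixing variables, the average of the retained part has variance $O(NT^{-1/2})$. The initial values contribute $O(N/T)$ in mean. Summing over the $(N+1)^2$ pairs gives
$$\max_{a,b\le N}\big|T^{-1}(S^a\boldsymbol e)^\top S^b\boldsymbol e-\gamma_e(a-b)\big|=O_P(T^{-\varepsilon'}). \tag{7}$$

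For general depths we use the conditioning method of Bolthausen (2014), in the form for orthogonally invariant matrices of Rangan, Schniter & Fletcher (2019). Fix $\boldsymbol e$ and indices $i,j$ of depths $n,m$. Choose orthogonal vectors $\boldsymbol z_1,\boldsymbol z_2$ of length $\sqrt T$ whose span contains $S^{i_n}\boldsymbol e$ and $S^{j_m}\boldsymbol e$. For $a=1,2$, consider the expressions
$$\boldsymbol z_a,\quad S^{i_{n-1}}V\boldsymbol z_a,\quad\dots,\quad S^{i_1}V\cdots S^{i_{n-1}}V\boldsymbol z_a,$$
and those formed in the same way from $j$. List them without repetition as $\boldsymbol y_1,\boldsymbol y_2,\dots$, in order of the number of factors $V$. The list has bounded length. Each later entry $\boldsymbol y_\nu$ equals $S^bV\boldsymbol y_\mu$ for its own pair $(b,\mu)$, with $1\le b\le N$ and $\mu<\nu$.

We construct independent $N(\boldsymbol0,I_T)$ vectors $\boldsymbol G_\nu$ such that, on an overwhelming event,
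$$\|V\boldsymbol y_\nu-\boldsymbol G_\nu\|\le KT^{1/4}. \tag{8}$$
For any such Gaussian vectors, a bounded collection of distinct members of $\{\boldsymbol z_a,\ S^b\boldsymbol G_\mu:0\le b\le N\}$ has Gram matrix $T\{I+O(T^{-1/4})\}$ on an overwhelming event. This follows from the tail bounds for Gaussian linear and quadratic forms, since $(S^a)^\top S^b$ has norm at most one and has trace zero for $a\ne b$.

Suppose that (8) holds for $\mu<\nu$, and condition on $\boldsymbol y_\mu,P\boldsymbol y_\mu,\boldsymbol G_\mu$ for these $\mu$. The space $E$ spanned by the $\boldsymbol y_\mu$ and $V\boldsymbol y_\mu$ is $P$-invariant. By orthogonal invariance, the restriction of $P$ to $E^\perp$ is a uniformly distributed projection of rank $k-O(1)$.

Up to errors of norm $O(T^{1/4})$, the spanning vectors of $E$ and the vector $\boldsymbol y_\nu$ are distinct members of the collection above. Hence the projection $\boldsymbol y$ of $\boldsymbol y_\nu$ onto $E^\perp$ satisfies
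$$\|\boldsymbol y-\boldsymbol y_\nu\|=O(T^{1/4}),\qquad\|\boldsymbol y\|=\sqrt T+O(T^{1/4}).$$
Moreover,
$$P\boldsymbol y=\alpha\boldsymbol y+\{\alpha(1-\alpha)\}^{1/2}\|\boldsymbol y\|\,\boldsymbol\omega.$$
Here $\boldsymbol\omega$ is uniform on the unit sphere of $(E+\mathbb R\boldsymbol y)^\perp$, and $\alpha$ is a beta variable equal to $\kappa+O(T^{-1/4})$ on an overwhelming event.

Multiply $\boldsymbol\omega$ by an independent chi variable whose degrees of freedom equal the dimension of that space, and add an independent standard Gaussian vector in $E+\mathbb R\boldsymbol y$. The result $\boldsymbol G_\nu$ is conditionally standard Gaussian and satisfies (8). If an earlier bound has failed, take an arbitrary fresh Gaussian vector. This completes the construction.

Now expand $S^{i_n}\boldsymbol e$ and $S^{j_m}\boldsymbol e$ in $\boldsymbol z_1,\boldsymbol z_2$, and apply (8). Up to an error $O(T^{-1/4})\|\boldsymbol e\|^2$, the product $\boldsymbol w_i^\top\boldsymbol w_j$ equals $(S^{i_n}\boldsymbol e)^\top S^{j_m}\boldsymbol e$ if $n=m$ and $(i_0,\dots,i_{n-1})=(j_0,\dots,j_{n-1})$, and equals zero otherwise. By (3), $\langle w_i,w_j\rangle$ equals $\gamma_e(i_n-j_n)$ in the first case and zero in the second. There are polynomially many pairs, so a union bound and (7) finish the proof. $\square$

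Let $\mathcal A_T$ be the set of filters $\sum_{j\ge1}a_jz^j$ with $\sum_jj|a_j|\le R_T$.

**Lemma 5.** *Run the algorithm with arbitrary, possibly random, $\hat B_l\in\Theta_T$. Let $\hat h_l,\hat r_l$ solve (4) with the filters $\hat\pi_l=1-1/\hat B_l$. For fixed $l$, the support of $\hat{\boldsymbol\beta}^{(l)}$ is correct with probability tending to one, and*
$$\mathrm{ME}(\hat{\boldsymbol\beta}^{(l)})=c^2\|\hat h_l\|^2+o_P(1), \tag{9}$$
$$\|\Sigma^{1/2}(\hat{\boldsymbol\beta}^{(l+1)}-\hat{\boldsymbol\beta}^{(l)})\|^2=c^2\|\hat h_{l+1}-\hat h_l\|^2+o_P(1), \tag{10}$$
$$\sup_{\pi\in\mathcal A_T}\Big|T^{-1}\|\{I-\pi(S)\}\tilde{\boldsymbol e}^{(l)}\|^2-\|(1-\pi)\hat r_l\|^2\Big|=o_P(1). \tag{11}$$

**Proof:** For filters $\pi_l\in\mathcal A_T$, define
$$\boldsymbol h_0=\boldsymbol e,\qquad\boldsymbol r_l=\boldsymbol e-P\boldsymbol h_l,\qquad\boldsymbol h_{l+1}=\boldsymbol e-\pi_l(S)\boldsymbol r_l.$$
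Since $P=\kappa I+sV$, the vectors $\boldsymbol h_l$, $P\boldsymbol h_l$ and $\{I-\pi(S)\}\boldsymbol r_l$ are linear combinations of the $\boldsymbol w_i$ of depth at most $l+1$. The elements $h_l$, $Mh_l$ and $(1-\pi)r_l$ are the same combinations of the $w_i$. By induction, the coefficients $c_i$ satisfy
$$\sum_i|c_i|(1+i_0+\dots+i_n)\le(KR_T)^{l+1}=T^{o(1)}.$$
Indices with an entry above $N$ thus have total weight at most $T^{o(1)}/N$. Also $\|\boldsymbol w_i\|\le K\|\boldsymbol e\|$ and $\|w_i\|=\sigma_e$. By Lemma 4, the inner products of these vectors, divided by $T$, agree with their counterparts in $\mathcal H$ up to $o_P(1)$. This holds uniformly over all filters in $\mathcal A_T$.

Next let $X_1^+=(X_1^\top X_1)^{-1}X_1^\top$, and let $\Sigma_1$ be the leading $k\times k$ block of $\Sigma$. On an overwhelming event, all singular values of $X_1$ are of order $\sqrt T$. If $\boldsymbol y$ is a function of $(\boldsymbol e,P)$, then conditionally on these, $\Sigma_1^{1/2}X_1^+\boldsymbol y$ has a uniformly distributed direction. Its squared length is distributed as $\|P\boldsymbol y\|^2/\chi^2_{T-k+1}$. Both facts follow from the polar decomposition of the standard Gaussian matrix $X_1\Sigma_1^{-1/2}$. Hence, on an overwhelming event,
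$$\|\Sigma_1^{1/2}X_1^+\boldsymbol y\|^2=\frac{\|P\boldsymbol y\|^2}{T-k}\{1+O(T^{-1/4})\},\qquad\|X_1^+\boldsymbol y\|_\infty\le KT^{-3/4}\|\boldsymbol y\|. \tag{12}$$
Apply (12) to the $\boldsymbol w_i$ with entries at most $N$, and to their pairwise sums and differences. Bound the remaining terms by the operator norm of $X_1^+$. Uniformly over the filters, we obtain $\|X_1^+\boldsymbol h_l\|_\infty=o_P(1)$ and
$$\|\Sigma_1^{1/2}X_1^+\boldsymbol h_l\|^2=\frac{\|Mh_l\|^2}{1-\kappa}+o_P(1)=c^2\|h_l\|^2+o_P(1).$$
The same calculation applies to $\boldsymbol h_{l+1}-\boldsymbol h_l$.

It remains to handle the penalty. The second bound in (12), with $X$ in place of $X_1$, shows that least squares is consistent in the maximum norm. The first deletion therefore leaves exactly the first $k$ coordinates, with probability tending to one. On these coordinates, Step 3 reads
$$\hat{\boldsymbol\beta}^{(l+1)}=\boldsymbol\beta^\flat-(X_1^\top X_1+D)^{-1}D\boldsymbol\beta^\flat,\qquad\boldsymbol\beta^\flat=\boldsymbol\beta_{10}+X_1^+\{\boldsymbol e-\hat\pi_l(S)\tilde{\boldsymbol e}^{(l)}\},$$
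where $D=\mathrm{diag}(\lambda\gamma|\hat\beta_j^{(l)}|^{\gamma-2}/2)$.

Suppose that $\boldsymbol\beta^\flat$ and $\hat{\boldsymbol\beta}^{(l)}$ are within $\tau$ of $\boldsymbol\beta_{10}$ in the maximum norm. Then $|\hat\beta_j^{(l)}|\ge2\tau$ and $|\beta_j^\flat|\le2|\hat\beta_j^{(l)}|$, so each coordinate of $D\boldsymbol\beta^\flat$ is at most $K\lambda$ in absolute value. The penalty term therefore has norm at most $K\lambda\sqrt k/T\le KT^{-\varepsilon}$, and no further deletion occurs.

This applies to every iteration of the ordinary bridge estimate, for which $\boldsymbol\beta^\flat=\boldsymbol\beta_{10}+X_1^+\boldsymbol e$. Since $\|\hat\pi_l(S)\|\le R_T$, induction on $l$ then gives
$$\|\hat{\boldsymbol\beta}^{(l)}-\boldsymbol\beta_{10}-X_1^+\boldsymbol h_l\|\le T^{-\varepsilon+o(1)},\qquad\|\tilde{\boldsymbol e}^{(l)}-\boldsymbol r_l\|\le T^{1/2-\varepsilon+o(1)}$$
with probability tending to one, where $\boldsymbol h_l,\boldsymbol r_l$ are formed with the filters $\hat\pi_0,\hat\pi_1,\dots$. The uniform estimates above now yield (9)–(11). $\square$

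### Proof of Theorem 1

Let $\pi_l,B_l,h_l,r_l$ be as in Lemma 3, and put $v_l=c^2\|h_l\|^2$. We show by induction that $\hat h_l\to h_l$ in probability. This is trivial for $l=0$. Assume it for $l$, so that $\hat r_l\to r_l$, and put $\sigma_l^2=\mathrm{GM}(f_{r_l})$.

Sufficiently long partial sums $B^\circ$ of $B_l$ have no zeros in the closed disc, and $1/B^\circ\to1/B_l$ in $\mathcal W$. Each such $B^\circ$ belongs to $\Theta_T$ for large $T$. Comparing the BIC of $\hat B_l$ with that of $B^\circ$, and using (11), we obtain
$$\|(1-\hat\pi_l)\hat r_l\|^2\le\sigma_l^2+o_P(1).$$

The first inequality in (6) holds for any filters. Hence $f_{\hat r_l}$ and $f_{r_l}$ are bounded below by a positive constant, with probability tending to one. Also
$$\int|f_{\hat r_l}-f_{r_l}|\le\|\hat r_l-r_l\|\,(\|\hat r_l\|+\|r_l\|)=o_P(1).$$
It follows that $\mathrm{GM}(f_{\hat r_l})\to\sigma_l^2$ in probability. Apply the Kolmogorov–Szegő lower bound to the filter $(\hat\pi_l+\pi_l)/2$. The parallelogram law gives
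$$\|(\hat\pi_l-\pi_l)\hat r_l\|^2\le2\|(1-\hat\pi_l)\hat r_l\|^2+2\|(1-\pi_l)\hat r_l\|^2-4\,\mathrm{GM}(f_{\hat r_l})\le o_P(1). \tag{13}$$
Since $\pi_l$ is bounded, $\hat h_{l+1}\to h_{l+1}$. Part (i) now follows from Lemma 5.

The inequalities in (ii) follow from Lemmas 1 and 2, and $v_0=c^2\sigma_e^2$. To find $v_1$, write $r_0=(1-\kappa)y_0$, where $y_0=\xi-cJ\xi$ has spectral density $f+v_0$. Its best prediction $g=\pi_0y_0$ lies in $\mathcal K$, so
$$\langle\xi,g\rangle=\langle y_0,g\rangle=\|g\|^2=\sigma_e^2+v_0-\mathrm{GM}(f+v_0).$$
Since $h_1=\xi-(1-\kappa)g$, we get $\|h_1\|^2=\sigma_e^2-(1-\kappa^2)\|g\|^2$. This is the stated formula.

For (iii), put $d_l=c\|h_{l+1}-h_l\|$. Lemmas 1 and 2 give
$$(1-\sqrt\rho)(v_l-v)^{1/2}\le d_l\le2(v_l-v)^{1/2}.$$
By (10), (A2) and the upper bound, the algorithm stops within a fixed number of steps with probability tending to one. If it stops on passing from $l$ to $l+1$, then $d_l\le K\eta_0+o_P(1)$. The lower bound then gives $v_{l+1}-v\le K\eta_0^2+o_P(1)$. $\square$

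### Proof of Theorem 2

By (13) and the lower bound on $f_{\hat r_l}$, we have $\int|\hat\pi_l-\pi_l|^2\to0$ in probability. Hence $\hat B_l=1/(1-\hat\pi_l)$ converges coefficientwise to $B_l$.

The coefficient of $z^j$ in $B_l$ is $\langle r_l,U^ju_l\rangle/\|u_l\|^2$. By Lemma 2, $r_l\to B_*u_*$ and $u_l\to u_*$. Thus this coefficient tends to that of $B_*$. Equation (2) follows from
$$\kappa f/v=|C|^2-\kappa=(1-\kappa)\big(|B_*|^2-\kappa|B_*-1|^2\big).$$

Part (ii) follows from (5) and (9), both of which allow arbitrary filters. $\square$

### Proof of Theorem 3

By Lemma 5, $\bar v_l=c^2\|h_l\|^2$, where (4) is run with the constant filter $\pi$.

If $1-\kappa w\pi$ has a zero on the unit circle, then $q(w)=\infty$, because $\pi$ is smooth. At all other points $q$ is finite and continuous. Fatou's lemma shows that $q$ is continuous as a map into $[0,\infty]$. It vanishes at zero and is infinite for some $w$. Hence $0<t_0<\infty$, and $q(w_0)=1$ for some $w_0$ with $|w_0|=t_0$.

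In the complexification of $\mathcal H$, put
$$H(w)=h_0+\sum_{l\ge0}w^{l+1}(h_{l+1}-h_l).$$
For small $w$, (4) gives $H=(1-w\pi)\xi+w\pi MH$. Equivalently,
$$H=\varphi_w\xi+\psi_wJH,\qquad\varphi_w=\frac{1-w\pi}{1-\kappa w\pi},\qquad\psi_w=\frac{sw\pi}{1-\kappa w\pi}.$$
By (3), $\psi_wJ$ multiplies squared norms by $q(w)$, and its range is orthogonal to $\mathcal H_0$. Hence $H=(I-\psi_wJ)^{-1}\varphi_w\xi$ is analytic in $|w|<t_0$, and
$$\|H(w)\|^2=\frac{\int f|\varphi_w|^2}{1-q(w)}. \tag{14}$$
The right side tends to infinity as $w\to w_0$, since $f>0$ and $\varphi_{w_0}$ is not identically zero. The radius of convergence of $H$ is therefore exactly $t_0$. This proves (ii), and shows that $h_l\to H(1)$ when $t_0>1$.

Suppose that the limit in (i) were $v$. Then (5) would give $H(1)=h_*$, and (4) would give $\pi B_*u_*=(B_*-1)u_*$. Since $u_*$ is white, $B_*=B_0$. By (2), $|B_0-1|^2$ would then be a constant multiple of $|B_0|^2$. This is impossible, because the former is a nonzero trigonometric polynomial of degree less than $Q$ and the latter has degree $Q$. This proves (i).

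For $B_0=1-bz$ we have $\psi_w=-sbwz/\{1-b(1-\kappa w)z\}$. When $|b(1-\kappa w)|<1$,
$$q(w)=\frac{s^2b^2|w|^2}{1-b^2|1-\kappa w|^2}.$$
Let $t$ be the positive root in (iii). If $|w|<t$, then
$$b^2\big(|1-\kappa w|^2+s^2|w|^2\big)=b^2\big(1-2\kappa\,\mathrm{Re}\,w+\kappa|w|^2\big)<1,$$
so $q(w)<1$. Also $q(-t)=1$, and hence $t_0=t$. Substituting $\varphi_1=1/\{1-(1-\kappa)bz\}$ into (14) gives the stated limit. $\square$

## References

ATANASOV, A., ZAVATONE-VETH, J.A. & PEHLEVAN, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

BOLTHAUSEN, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325**, 333–366.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

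FRANK, I.E. & FRIEDMAN, J.H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* **35**, 109–148.

HANNAN, E.J. & MCDOUGALL, A.J. (1988). Regression procedures for ARMA estimation. *J. Amer. Statist. Assoc.* **83**, 490–498.

LAHIRY, S. & TIEPLOVA, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.

LEE, T., PARK, C. & YOON, Y.J. (2014). Bridge estimation for linear regression models with mixing properties. *Aust. N. Z. J. Stat.* **56**.

LJUNG, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* **22**, 539–551.

MA, J. & PING, L. (2017). Orthogonal AMP. *IEEE Access* **5**, 2020–2033.

MARCHENKO, V.A. & PASTUR, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

RANGAN, S., SCHNITER, P. & FLETCHER, A.K. (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* **65**, 6664–6684.

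SOLO, V. (1979). The convergence of AML. *IEEE Trans. Automat. Control* **24**, 958–962.

SPLIID, H. (1983). A fast estimation method for the vector autoregressive moving average model with exogenous variables. *J. Amer. Statist. Assoc.* **78**, 843–849.

STOICA, P., SÖDERSTRÖM, T., AHLÉN, A. & SOLBRAND, G. (1985). On the convergence of pseudo-linear regression algorithms. *Internat. J. Control* **41**, 1429–1444.

TAKEUCHI, K. (2022). On the convergence of orthogonal/vector AMP: long-memory message-passing strategy. *IEEE Trans. Inform. Theory* **68**, 8121–8138.

VOICULESCU, D.V., DYKEMA, K.J. & NICA, A. (1992). *Free Random Variables.* Providence: American Mathematical Society.

WANG, H., LI, G. & TSAI, C. (2007). Regression coefficient and autoregressive order shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **69**, 63–78.
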